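# THE WORST-CASE EVALUATION COMPLEXITY OF THE HAGER–ZHANG ACTIVE SET ALGORITHM IS EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set algorithm (ASA) of Hager and Zhang alternates between gradient projection and optimization over a face of a box. To handle degenerate problems, it reduces the tolerance for leaving a face geometrically. We determine the worst-case cost of this rule, in exact arithmetic and unrestricted dimension, for objectives whose gradient has a fixed, sufficiently large Lipschitz constant. Gradient projection alone finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ evaluations. Every deterministic gradient-based implementation of the ASA needs $\exp(\Omega(\epsilon^{-2}))$ evaluations, whatever admissible stepsizes and unconstrained algorithm it uses. For convex problems whose level set has diameter at most $D\ge1$, it needs $\exp(\Omega(\min\{\epsilon^{-2},D/\epsilon\}))$ evaluations, under a restriction on the line search parameters that the default values satisfy. Under the same restriction, the nonconvex bound holds with $O(\log(1/\epsilon))$ variables. A specific implementation attains both exponents up to constant factors. Slower reduction of the tolerance gives polynomial bounds, but no schedule that tends to zero recovers $O(\epsilon^{-2})$.

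**Key words.** box constrained optimization, active set algorithm, ASA, gradient projection, evaluation complexity, lower bounds, degenerate optimization

**AMS subject classifications.** 90C06, 90C25, 90C26, 90C60, 65Y20

## 1. Introduction.

We study the worst-case behavior of the active set algorithm (ASA) of Hager and Zhang [10] for the problem

$$\min\{f(\mathbf x):\mathbf x\in\mathcal B\},\qquad \mathcal B=\{\mathbf x\in\mathbb R^n:\mathbf l\le\mathbf x\le\mathbf u\}.\tag{1.1}$$

The gradient of $f$ is Lipschitz continuous, and the bounds may be infinite.

An active set method must decide when to abandon the current face. Polyak's method [17] for quadratics first solves the problem on the face exactly. Moré and Toraldo [14] and Dostál [8] leave earlier, and Dostál does so by comparing two parts of the gradient. The ASA applies a comparison of this type to general nonlinear functions: it leaves a face when the gradient in the free variables is less than $\mu$ times a global measure of stationarity. Its analysis at a degenerate solution requires $\mu$ to fall below an unknown threshold [10, Lem. 5.6 and Thm. 5.7]. For this reason, the ASA multiplies $\mu$ by a factor $\rho<1$ whenever the comparison holds in the gradient projection phase and no index is "undecided." The polyhedral version PASA [11] has the same rule. The global convergence theorems in [10, 11] give no rate, and we know of no published complexity bound for either method.

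Bounds are available for related methods. For unconstrained problems, steepest descent needs $O(\epsilon^{-2})$ evaluations. Cartis, Gould, and Toint [5] showed that this exponent is sharp for steepest descent, and Carmon, Duchi, Hinder, and Sidford [4] showed that no method does better in high dimension. Birgin and Martínez [3] developed active set methods with complexity guarantees. Birgin, Grapiglia, and Marcondes [2] obtained $O(n\epsilon^{-2})$ for a method that resembles the ASA but keeps its tolerance fixed.

Exponential lower bounds are known in two other settings. The first concerns the number of pivots as a function of the dimension. It begins with Klee and Minty [13] and includes recent results for active set methods [1, 7]. The second, which is closest in form to our results, is the sharp bound $\exp(c\epsilon^{-2})$ of Diouane, Habiboullah, and Orban [6] for trust region methods whose model Hessians may grow linearly with the iteration number. That bound depends on an unfavorable choice of model Hessians, and it disappears when they are bounded.

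We show that the ASA has exponential complexity even with the most favorable deterministic gradient-based choice of its components. Its gradient projection phase, run alone, needs $O(M)$ evaluations. Here $M=\epsilon^{-2}$ in general, and $M=\min\{\epsilon^{-2},D/\epsilon\}$ for a convex problem whose level set has diameter at most $D\ge1$. The best implementation of the ASA needs $\exp(\Theta(M))$ evaluations. The lower bounds assume that the constant defining the problem class is large relative to the parameters of the algorithm. The convex bound also assumes that the Armijo parameters satisfy $\delta\le\eta/30$; the values in [10] are $\delta=10^{-4}$ and $\eta=1/2$.

In our examples, the ASA reduces $\mu$ on the order of $M$ times. It then enters a face containing no $\epsilon$-stationary point, and it cannot leave until it has solved the problem on that face to exponentially small error. The main difficulty is to force so many reductions for a convex function when neither the stepsizes nor the unconstrained algorithm are known. We do this with a function for which all admissible Wolfe steps lead to the same vertex of the box. This part of the construction uses only $O(\log M)$ variables.

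Section 2 states the algorithm and the results. Section 3 proves the upper bounds, and section 4 proves the lower bounds. The appendix supplies a version of a classical lower bound for unconstrained convex optimization.

We write $\|\cdot\|$ for the Euclidean norm, $P$ for the projection onto $\mathcal B$, and $\mathbf g=\nabla f$ for the gradient, a column vector. We set $\mathbf d^\alpha(\mathbf x)=P(\mathbf x-\alpha\mathbf g(\mathbf x))-\mathbf x$. A variable is active if it equals one of its bounds, and is free otherwise. The vector $\mathbf g_I(\mathbf x)$ is $\mathbf g(\mathbf x)$ with its active components replaced by zero. The level set is $\mathcal L=\{\mathbf x\in\mathcal B:f(\mathbf x)\le f(\mathbf x_0)\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\epsilon$, $D$, or the dimension.

## 2. The active set algorithm.

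We recall the ASA in its form for two-sided bounds. Fix $\delta,\eta\in(0,1)$, $\sigma\in(\delta,1)$, and $0<\alpha_{\min}\le\alpha_{\max}<\infty$. Put

$$\alpha_-=\min\{1,\alpha_{\min}\},\qquad\alpha_+=\max\{1,\alpha_{\max}\}.$$

An iteration of the nonmonotone gradient projection algorithm (NGPA) selects $\bar\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and sets $\mathbf d_k=\mathbf d^{\bar\alpha_k}(\mathbf x_k)$. It moves to $\mathbf x_k+\eta^j\mathbf d_k$, where $j\ge0$ is the least integer for which

$$f(\mathbf x_k+\eta^j\mathbf d_k)\le f_R+\delta\eta^j\mathbf g(\mathbf x_k)^{\mathsf T}\mathbf d_k.\tag{2.1}$$

Every reference value allowed in [10] satisfies $f_R\ge f(\mathbf x_k)$, and our lower bounds use nothing else about it. The monotone choice $f_R=f(\mathbf x_k)$ is allowed.

The unconstrained algorithm (UA) is any method with the following properties.

- **U1.** The iterates are feasible, and $f$ does not increase.
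- **U2.** A variable at a bound stays at that bound.
- **U3.** If the active set is eventually constant, then $\liminf\|\mathbf g_I(\mathbf x_k)\|=0$.
- **U4.** The first iterate after each start is $P(\mathbf x_k-\alpha_k\mathbf g_I(\mathbf x_k))$, where
$$\phi(\alpha_k)\le\phi(0)+\delta\alpha_k\phi'(0),\qquad\phi'(\alpha_k)\ge\sigma\phi'(0).\tag{2.2}$$
Here $\phi(\alpha)=f(P(\mathbf x_k-\alpha\mathbf g_I(\mathbf x_k)))$, and $\phi'$ is the right derivative.

The branching rules involve a set $\mathcal U(\mathbf x)$ of undecided indices. We need only that, for a fixed $\vartheta\in(0,1)$,

$$\mathcal U(\mathbf x)\subset\{i:|g_i(\mathbf x)|\ge\|\mathbf d^1(\mathbf x)\|^\vartheta\}.\tag{2.3}$$

They also involve two integers $n_1,n_2$ and the test

$$\|\mathbf g_I(\mathbf x_k)\|<\mu\|\mathbf d^1(\mathbf x_k)\|.\tag{2.4}$$

ACTIVE SET ALGORITHM. Begin in step 1, and stop as soon as $\|\mathbf d^1(\mathbf x_k)\|\le\epsilon$.

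1. Run the NGPA. After each iteration:
   - a. If $\mathcal U(\mathbf x_k)=\emptyset$, reduce $\mu$ when (2.4) holds, and pass to step 2 when it fails.
   - b. If $\mathcal U(\mathbf x_k)\ne\emptyset$, pass to step 2 when (2.4) fails and the last $n_1+1$ active sets coincide.
2. Run the UA. After each iteration:
   - a. If (2.4) holds, restart the NGPA in step 1.
   - b. Otherwise, if the active set has just grown, restart the UA when $\mathcal U(\mathbf x_k)=\emptyset$ or more than $n_2$ constraints were added, and restart the NGPA when neither is the case.

Our results are unchanged if the checks in step 1 are also made at the point where the NGPA is started.

Let $\mu_j$ be the value of $\mu$ after $j$ reductions. In [10], $\mu_j=\mu_0\rho^j$ with $\mu_0,\rho\in(0,1)$. We call any nonincreasing sequence $\mu_j\in(0,1)$ a *schedule*.

An *implementation* is a deterministic choice of the stepsizes $\bar\alpha_k$, the reference values, and the UA. It knows $\mathcal B$, $\mathbf x_0$, $\epsilon$, and the problem class. It learns about $f$ only by evaluating the pair $(f,\nabla f)$ at points of its choice, which include all the iterates. Other computation is free.

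Let $\mathcal P(\lambda)$ be the class of problems $(f,\mathcal B,\mathbf x_0)$, of any dimension, that satisfy the following conditions.

- **A1.** $\nabla f$ is Lipschitz continuous on $\mathcal B$ with constant $\lambda$.
- **A2.** $f(\mathbf x_0)-\inf_{\mathcal B}f\le\lambda$, and $\|\mathbf g\|\le\lambda$ on $\mathcal L$.

For $D\in[1,\infty]$, let $\mathcal C(\lambda,D)$ consist of the problems in $\mathcal P(\lambda)$ for which $f$ is convex and $\mathcal L$ has diameter at most $D$.

For a class $\mathcal Q$, let $T_\epsilon(\mathcal Q)$ be the infimum, over all implementations, of the worst-case number of evaluations on $\mathcal Q$. A lower bound for $T_\epsilon$ therefore applies to every implementation.

THEOREM 2.1. *Let $\mu_j=\mu_0\rho^j$. There is a constant $\lambda_0$, depending only on the parameters of the algorithm, such that the following statements hold for each $\lambda\ge\lambda_0$ and all sufficiently small $\epsilon$.*

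(a) $\exp(c\epsilon^{-2})\le T_\epsilon(\mathcal P(\lambda))\le\exp(C\epsilon^{-2})$.

(b) *If $\delta\le\eta/30$, then uniformly in $D\in[1,\infty]$,*
$$\exp(cM)\le T_\epsilon(\mathcal C(\lambda,D))\le\exp(CM),\qquad M=\min\{\epsilon^{-2},D/\epsilon\}.$$

(c) *If $\delta\le\eta/30$, then the lower bound in* (a) *holds for the problems in $\mathcal P(\lambda)$ with at most $C\log(1/\epsilon)$ variables.*

THEOREM 2.2. *Let $\mu_j$ be any schedule that tends to zero. There is a constant $\lambda_0$, depending only on $\alpha_{\min}$, such that for each $\lambda\ge\lambda_0$ and all sufficiently small $\epsilon$,*

$$\frac{c}{(\epsilon\mu_{\lceil\epsilon^{-2}\rceil})^2}\le T_\epsilon(\mathcal P(\lambda))\le C\left(\frac1{(\epsilon\mu_m)^2}+m\log\frac1{\epsilon\mu_m}\right),\qquad m=\lceil C\epsilon^{-2}\rceil.$$

*In particular, $\epsilon^2T_\epsilon(\mathcal P(\lambda))\to\infty$ as $\epsilon\to0$.*

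For example, the schedule $\mu_j=\mu_0(j+1)^{-p}$ with $p>0$ has complexity $\Theta(\epsilon^{-2-4p})$. The schedule $\mu_j=\mu_0/\log(j+e)$ has complexity $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$.

## 3. Upper bounds.

In this section the NGPA is monotone. We put $M=\epsilon^{-2}$ for $\mathcal P(\lambda)$ and $M=\min\{\epsilon^{-2},D/\epsilon\}$ for $\mathcal C(\lambda,D)$. The first lemma is the usual analysis of gradient projection.

LEMMA 3.1. *Whether it is run alone or within the ASA, the monotone NGPA performs at most $CM$ iterations, with at most $C$ evaluations in each.*

*Proof.* Put $q=-\mathbf g(\mathbf x_k)^{\mathsf T}\mathbf d_k$. By [10, Prop. 2.1, P4–P6], we have $q\ge\|\mathbf d_k\|^2/\bar\alpha_k$ and $\|\mathbf d_k\|\ge\alpha_-\|\mathbf d^1(\mathbf x_k)\|$. By A1, (2.1) holds once $\eta^j\le2(1-\delta)/(\lambda\alpha_{\max})$. Each iteration therefore uses at most $C$ evaluations, and

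$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge cq\ge c\epsilon^2.\tag{3.1}$$

Together with U1 and A2, this gives the bound $C\epsilon^{-2}$. It also gives $q\le C$.

Suppose that $f$ is convex and $D<\infty$, and let $\mathbf x^*$ be a minimizer. The optimality condition for the projection is

$$(\mathbf d_k+\bar\alpha_k\mathbf g(\mathbf x_k))^{\mathsf T}(\mathbf x^*-\mathbf x_k-\mathbf d_k)\ge0.$$

Hence

$$f(\mathbf x_k)-f(\mathbf x^*)\le\mathbf g(\mathbf x_k)^{\mathsf T}(\mathbf x_k-\mathbf x^*)\le q+D\|\mathbf d_k\|/\bar\alpha_k\le CD\sqrt q.$$

By (3.1), an NGPA iteration lowers an objective gap $E$ by at least $cE^2/D^2$. After $j$ such iterations the gap is thus at most $CD^2/j$. For $j=\lceil D/\epsilon\rceil$ it is at most $CD\epsilon$, and (3.1) permits at most $CD/\epsilon$ further iterations. ∎

THEOREM 3.2. *For every schedule and either problem class, there is an implementation that, for small $\epsilon$, uses at most*

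$$C\left((\epsilon\mu_m)^{-2}+m\log\frac1{\epsilon\mu_m}\right),\qquad m=\lceil CM\rceil,$$

*evaluations.*

*Proof.* We let every UA iteration be a step of the form U4, computed as follows. Put $\mathbf v=\mathbf g_I(\mathbf x_k)$ and $\mathbf x(\alpha)=P(\mathbf x_k-\alpha\mathbf v)$, and let $\dot{\mathbf x}$ be the right derivative of this path. With $\Delta=(\sigma-\delta)/(2\lambda)$, define

$$s(\alpha)=\mathbf g(\mathbf x(j\Delta))^{\mathsf T}\dot{\mathbf x}(\alpha)\quad\text{for }j\Delta\le\alpha<(j+1)\Delta.$$

This is a right continuous step function, and $|s-\phi'|\le\frac12(\sigma-\delta)\|\mathbf v\|^2$ by A1. Let $\alpha_k$ be the least $\alpha$ with $s(\alpha)\ge-\frac12(\sigma+\delta)\|\mathbf v\|^2$. Before that point we have $\phi'\le-\delta\|\mathbf v\|^2$, so $\alpha_k$ exists by A2. Both conditions in (2.2) hold, and the step costs at most $1+\alpha_k/\Delta$ evaluations.

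Let $\mathbf v'=-\dot{\mathbf x}(\alpha_k)$. This is $\mathbf v$ with its newly active components set to zero. By (2.2) and A1,

$$\sigma\|\mathbf v\|^2\ge\mathbf g(\mathbf x_{k+1})^{\mathsf T}\mathbf v'\ge\|\mathbf v'\|^2-\lambda\alpha_k\|\mathbf v\|^2.\tag{3.2}$$

If the active set does not change, then $\mathbf v'=\mathbf v$, so $\alpha_k\ge(1-\sigma)/\lambda$ and $f$ falls by at least $c\|\mathbf v\|^2$. This proves U3, while U1 and U2 are immediate. In all cases, (3.2) gives

$$\|\mathbf g_I(\mathbf x_{k+1})\|\le\|\mathbf v'\|+\lambda\alpha_k\|\mathbf v\|\le\sqrt\sigma\,e^{2\lambda\alpha_k/\sigma}\|\mathbf g_I(\mathbf x_k)\|.\tag{3.3}$$

Each reduction of $\mu$ is followed by an NGPA iteration or by termination. By Lemma 3.1, we can choose $m=\lceil CM\rceil$ so that there are at most $m$ reductions and at most $m$ maximal runs of consecutive UA iterations. Every UA iteration starts at a point where (2.4) fails, and hence where $\|\mathbf g_I\|\ge\zeta:=\epsilon\mu_m$. By (2.2) and A2, the sum of $\alpha_k$ over all UA iterations is at most $\lambda/(\delta\zeta^2)$.

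For a run of $p$ iterations, (3.3) and A2 imply

$$p\le1+C\log(\lambda/\zeta)+C\sum\alpha_k,$$

where the sum is over that run. Adding these bounds, and including the evaluations made by the line searches and by the NGPA, proves the theorem. ∎

All the upper bounds in Theorems 2.1 and 2.2 follow from Theorem 3.2.

## 4. Lower bounds.

We describe each example in normalized coordinates. Given $f$ and $\mathcal B$, the problem presented to the ASA is to minimize

$$\tau^2f(\mathbf x/\tau)\quad\text{over }\tau\mathcal B,\qquad\tau=2\epsilon,\tag{4.1}$$

starting from the origin. This scaling preserves convexity and the Lipschitz constant of the gradient. It multiplies distances and gradients by $\tau$, and function values by $\tau^2$. The definition of an NGPA step, conditions U1–U4, and test (2.4) read the same in both coordinate systems.

Only the stopping test and $\mathcal U$ are affected. The ASA does not stop at a point where $\|\mathbf d^1\|\ge1$ in normalized coordinates. Fix $c_1>0$ with $(2c_1)^{1-\vartheta}<\alpha_-/2$, and call a point *regular* if, in normalized coordinates,

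$$1\le\|\mathbf d^1\|\le c_1/\epsilon\quad\text{and}\quad\|\mathbf g\|_\infty\le2\|\mathbf d^1\|/\alpha_-.\tag{4.2}$$

At a regular point, $\tau\|\mathbf g\|_\infty<(\tau\|\mathbf d^1\|)^\vartheta$. Hence $\mathcal U$ is empty there by (2.3).

### 4.1. Nonconvex problems.

Without convexity or a limit on the dimension, the NGPA alone can be made to produce all the reductions. We use the following result.

PROPOSITION 4.1 (see [4, Thm. 1]). *There is an absolute constant $c_0>0$ with the following property. Consider the functions $h$, in any dimension, with a $1$-Lipschitz gradient and $h(\mathbf 0)-\inf h\le m$. In the worst case over this class, every deterministic method needs at least $c_0m\zeta^{-2}$ evaluations to reach a point where $\|\nabla h\|\le\zeta$.*

*Proof of the lower bounds in Theorems 2.2 and 2.1(a).* Put $m=\lceil\epsilon^{-2}\rceil+1$. Let $h$ belong to the class in Proposition 4.1, and assume for now that $\mathbf v=\nabla h(\mathbf 0)$ has norm at most 1. For $\mathbf x\in[0,1]^{m+1}$ and unconstrained $\mathbf y$, define

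$$f(\mathbf x,\mathbf y)=-\frac1{\alpha_-}\Big(x_1+\sum_{i=1}^mx_ix_{i+1}\Big)+h(\mathbf y)-(1-x_m)\sin(\mathbf v^{\mathsf T}\mathbf y).$$

The gradient has Lipschitz constant $2/\alpha_-+3$, and the initial objective gap is at most $Cm$. On the level set,

$$\|\nabla h\|^2\le2(h-\inf h)\le Cm,$$

so $\|\mathbf g\|\le C\sqrt m$. Thus (4.1) belongs to $\mathcal P(\lambda_0)$ for a constant $\lambda_0$ depending only on $\alpha_-$.

Let $\mathbf 1_k$ be the vector whose first $k$ components are 1 and whose other components are 0. For small $\epsilon$, the points $(\mathbf 1_k,\mathbf 0)$ with $0\le k\le m$ are regular. If $k<m$, then at such a point:

- the gradient in $\mathbf y$ is zero;
- the derivatives in $x_1,\dots,x_k$ are negative;
- the derivative in $x_{k+1}$ is $-1/\alpha_-$;
- the remaining derivatives vanish.

For every $\bar\alpha_k$, the direction $\mathbf d_k$ therefore leads to $(\mathbf 1_{k+1},\mathbf 0)$. Since $f$ is affine along this direction, the full step is accepted. Moreover, $\mathbf g_I=\mathbf 0$ for $k<m$, so step 1a reduces $\mu$ and the NGPA continues. The ASA reaches $(\mathbf 1_m,\mathbf 0)$ with $\mu\le\mu_{m-1}$.

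At every point $(\mathbf 1_m,\mathbf y)$, the derivative in $x_m$ is at most $1-1/\alpha_-\le0$. Consequently,

$$\|\mathbf g_I\|=\|\nabla h(\mathbf y)\|,\qquad\|\mathbf d^1\|^2=1+\|\nabla h(\mathbf y)\|^2.$$

The ASA cannot stop at these points. If (2.4) fails at $\mathbf y=\mathbf 0$, the UA is started. By U2 it keeps $\mathbf x=\mathbf 1_m$, and it continues until (2.4) holds. For small $\epsilon$ we have $\mu_{m-1}\le1/2$, and then (2.4) implies $\|\nabla h(\mathbf y)\|\le2\mu_{m-1}$.

Now suppose that an implementation stops within $T$ evaluations on all of $\mathcal P(\lambda)$. Let $h$ be any function in the class of Proposition 4.1. Steepest descent with unit steps finds a point where $\|\nabla h\|\le1$ within $2m+1$ evaluations, without increasing $h$. Translate that point to the origin and run the implementation on the problem above. Each evaluation of $f$ requires one evaluation of $h$. Hence

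$$T+2m+1\ge\frac{c_0m}{4\mu_{m-1}^2}.$$

Since $\mu_{m-1}\to0$, this proves the lower bound in Theorem 2.2. Taking $\mu_j=\mu_0\rho^j$ gives the lower bound in Theorem 2.1(a). ∎

*Remark.* This proof does not use U4. It also applies to PASA [11, Alg. 2.3] with a deterministic gradient-based second phase. In PASA, the undecided set is defined by multipliers of the projection problem. For a box these are bounded by $|g_i|$, so the set is again empty at regular points, and the iterates follow the same path.

### 4.2. Convex problems.

For the rest of section 4, assume that $\delta\le\eta/30$ and $\mu_j=\mu_0\rho^j$. We construct a convex function on which the ASA performs $N$ cycles. Each cycle consists of two NGPA iterations, a reduction of $\mu$ between them, and one UA iteration.

The variables encode three counters. As in the Klee–Minty cube [13], each counter follows a Gray code. At every iterate, the negative gradient points into the box along a counter whose variables are all active. This allows a convex function to keep decreasing for many cycles, although each cycle achieves only a bounded decrease. The use of groups of coordinates that take turns in this role was suggested by the construction of Schurr and Szabó [18] for abstract cubes.

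The function is a smoothed maximum of affine functions. The next lemma uses the Moreau envelope [15]. Its hypothesis has the form of the interpolation inequality in [19].

LEMMA 4.2. *Let $\mathcal F$ be a finite family of affine functions, and let $\Lambda>0$. There is a convex function $F$ with a $\Lambda$-Lipschitz gradient such that $F\ge q$ for all $q\in\mathcal F$ and $\|\nabla F\|\le\max_{q\in\mathcal F}\|\nabla q\|$. Moreover, $F(\mathbf x)=q(\mathbf x)$ and $\nabla F(\mathbf x)=\nabla q$ whenever $q\in\mathcal F$ satisfies*

$$q(\mathbf x)-q'(\mathbf x)\ge\frac{\|\nabla q-\nabla q'\|^2}{2\Lambda}\quad\text{for all }q'\in\mathcal F.\tag{4.3}$$

*Proof.* Define

$$F(\mathbf x)=\min_{\mathbf v}\left\{\max_{q\in\mathcal F}\Big[q(\mathbf v)+\frac{\|\nabla q\|^2}{2\Lambda}\Big]+\frac\Lambda2\|\mathbf v-\mathbf x\|^2\right\}.$$

Convexity and the two bounds on the gradient are standard properties of the envelope. Keeping one term of the maximum gives $F\ge q$. If (4.3) holds, the choice $\mathbf v=\mathbf x-\nabla q/\Lambda$ gives $F(\mathbf x)\le q(\mathbf x)$. Thus $\mathbf x$ minimizes $F-q$, and the values and gradients agree there. ∎

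**Constants.** Put $\gamma=\alpha_-/6$ and $\omega=4\alpha_+$. Choose $K\ge7$, and then an integer $r\ge1$, so that

$$\sigma(1+48/K^2)<1,\qquad\rho^{r+k}\le\frac{\gamma}{96K\omega(k+1)^{3/2}}\quad\text{for all }k\ge0.\tag{4.4}$$

These constants depend only on the parameters of the algorithm. Let $N=2^{J-2}$, where $J$ is an integer large enough that $N\ge2/\alpha_-$. For $0\le i\le J$, define

$$a_i=\max\{2^{-i/2},2^{(i-J)/2}\},\qquad w_i=\omega2^i/a_i.$$

We will use the following consequences:

$$a_0=1,\quad a_i\le1,\quad\sum_ia_i^2\le4,\quad\omega\le w_i\le\omega2^{3i/2},\quad w_{i+1}^2\ge2w_i^2,\quad w_J=\sqrt2\,w_{J-1}=4\omega N.$$

**Variables.** The vector $\mathbf x$ has three kinds of components.

- There are three *registers* $R=0,1,2$, each with variables $x_{Ri}\in[0,w_i]$ for $0\le i\le J$.
- There are *pacing variables* $p_\nu\in[0,W_\nu]$ for $1\le\nu\le J-1$, where $W_\nu=Kw_{\nu+1}$.
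- There are *starting variables* $u_j\in[0,\bar u_j]$ for $1\le j\le r$, where $\bar u_j=\sqrt{2\alpha_-\beta_j}$ and $\beta_j=2^jN$.

This box has dimension $4J+r+2$ and diameter at most $CN$.

For an integer $0\le q\le N$ with binary digits $q_0,q_1,\dots$, put $b_0(q)=q_0$ and $b_i(q)=(q_{i-1}+q_i)\bmod2$ for $i\ge1$. The bits with $i\ge1$ form the Gray code of $q$. They have the following properties.

- **B1.** The codes of $q$ and $q+1$ differ in bit 0 and in exactly one other bit.
- **B2.** If $q'<q$, then $b_i(q)\ne b_i(q')$ for some $i\ge1$ with $2^i>q-q'$.
- **B3.** For $i\ge1$, we have $b_i(q)=0$ when $q<2^{i-1}$, and $b_i(2^{i-1})=1$.

For B2, take $i-1$ to be the highest binary digit in which $q$ and $q'$ differ. Register $R$ *stores* $q$ if $x_{Ri}=w_ib_i(q)$ for all $i$.

For $0\le k<N$, define $\nu(k)$ by $2^{\nu(k)-1}\le k+1<2^{\nu(k)}$. Write $\bar k=k\bmod2$. We define vertices $\mathbf z_0,\dots,\mathbf z_N$ as follows. At $\mathbf z_k$, registers 0, 1, and 2 store $\lceil k/2\rceil$, $\lfloor k/2\rfloor$, and $k$, and every $u_j$ equals $\bar u_j$. The pacing variables are zero at $\mathbf z_0$. From $\mathbf z_k$ to $\mathbf z_{k+1}$, the variable $p_{\nu(k)}$ moves to its opposite bound, and the other pacing variables do not move.

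Thus cycle $k$ increments registers $\bar k$ and 2 and moves one pacing variable. By B3, all register variables with $i>\nu(k)$ vanish at both $\mathbf z_k$ and $\mathbf z_{k+1}$.

**Affine functions.** We write $x_{Ri}(\mathbf z)$ and $p_\nu(\mathbf z)$ for the components of a vertex $\mathbf z$. Put

$$s_k=\frac{\gamma}{4W_{\nu(k)}^2},\qquad v_{ki}=\begin{cases}w_i&\text{if }i\le\nu(k)+1,\\ \omega a_i&\text{otherwise.}\end{cases}$$

Define

$$\begin{aligned}
A_k(\mathbf x)&=\sum_ia_i|x_{\bar ki}-x_{\bar ki}(\mathbf z_k)|,\\
B_k(\mathbf x)&=\sum_ia_i|x_{2i}-x_{2i}(\mathbf z_k)|+|p_{\nu(k)}-p_{\nu(k)}(\mathbf z_k)|,\\
S_k(\mathbf x)&=s_k\Big(W_{\nu(k)}|p_{\nu(k)}-p_{\nu(k)}(\mathbf z_{k+1})|+2\sum_{R\in\{\bar k,2\}}\sum_iv_{ki}|x_{Ri}-x_{Ri}(\mathbf z_{k+1})|\Big).
\end{aligned}$$

Here $A_k$ is defined for $0\le k\le N$, while $B_k$ and $S_k$ are defined for $0\le k<N$. We set $S_{-1}=0$. Each absolute value is the distance from a variable to one of its bounds. These functions are therefore affine on the box, and we extend them affinely.

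The family $\mathcal F$ consists of

$$\begin{aligned}
\ell_{2k}&=-2k\gamma-A_k+S_{k-1}&&(0\le k\le N),\\
\ell_{2k+1}&=-(2k+1)\gamma-B_k&&(0\le k<N),\\
\pi_j&=\beta_j-\bar u_ju_j/\alpha_-&&(1\le j\le r).
\end{aligned}$$

The term $A_k$ releases register $\bar k$, and $B_k$ releases register 2 and a pacing variable. The term $S_k$ then drives the released variables to $\mathbf z_{k+1}$.

Since $\sum_iv_{ki}^2\le2w_{\nu(k)+1}^2+4\omega^2\le6w_{\nu(k)+1}^2$, we have

$$s_k^2W_{\nu(k)}^2\le\|\nabla S_k\|^2\le(1+48/K^2)s_k^2W_{\nu(k)}^2\le1.\tag{4.5}$$

The functions $A_k$ and $S_{k-1}$ involve different variables. Hence $\|\nabla\ell_m\|^2\le5$ and $\|\nabla\ell_m\|_\infty=1$ for all $m$.

Let $\mathcal X_k$ be the set of feasible $\mathbf x$ with the following two properties.

- Every variable other than $p_{\nu(k)}$ and those of registers $\bar k$ and 2 has its value at $\mathbf z_k$.
- Every register variable $x_{Ri}$ that has the same value at $\mathbf z_k$ and $\mathbf z_{k+1}$ lies within $\alpha_+a_i$ of that value.

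This set contains $\mathbf z_k$ and $\mathbf z_{k+1}$. Note that $\alpha_+a_i\le w_i/4$.

LEMMA 4.3. *If $\mathbf x\in\mathcal X_k$, then*

$$S_j(\mathbf x)\le\frac\gamma2\max\{1,k-j\}\quad\text{for all }j,\tag{4.6}$$

$$A_j(\mathbf x)\ge k-j\quad\text{and}\quad B_j(\mathbf x)\ge k-j\quad\text{for }0\le j<k.\tag{4.7}$$

*Proof.* For (4.6), let $j\ge0$ and $\nu=\nu(j)$. The pacing variable and the register variables with $i\le\nu+1$ contribute at most $s_j(W_\nu^2+8w_{\nu+1}^2)$ to $S_j$.

For $i\ge\nu+2$, we have $x_{Ri}(\mathbf z_{j+1})=0$. Also, $x_{Ri}\le\alpha_+a_i$ when $i>\nu(k)$, and $a_ix_{Ri}\le\omega2^i$ in all cases. These variables therefore contribute at most

$$4s_j\omega^2\Big(1+\sum_{\nu+2\le i\le\nu(k)}2^i\Big).$$

If the sum is not empty, then $k-j>2^{\nu(k)-1}-2^\nu\ge2^{\nu(k)-2}$, so the sum is at most $8(k-j)$. Altogether,

$$S_j(\mathbf x)\le s_j(W_\nu^2+44w_{\nu+1}^2)\max\{1,k-j\}.$$

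Since $K^2\ge44$, this proves (4.6).

For (4.7), consider register $\bar j$ or register 2. Suppose that it stores $q'$ at $\mathbf z_j$ and $q$ at $\mathbf z_k$. It is incremented in cycle $j$ and at least once in every two cycles afterwards, so $q-q'\ge(k-j)/2$.

Round each of its variables with $i\ge1$ at $\mathbf x$ to a nearest bound. By B1 and the definition of $\mathcal X_k$, the result is the Gray code of $q$ or of $q+1$. By B2, there is an index $i$ with $2^i>q-q'$ for which the variable is at distance at least $w_i/2$ from its value at $\mathbf z_j$. The corresponding term of $A_j$ or $B_j$ is at least

$$a_iw_i/2=\omega2^{i-1}\ge2(q-q')\ge k-j.\qquad∎$$

Let $F$ be given by Lemma 4.2 with $\Lambda=36/\gamma$. We say that $q\in\mathcal F$ *governs* at $\mathbf x$ if (4.3) holds. For $0\le j\le r$, let $\mathbf o_j$ be the vertex at which $u_i=\bar u_i$ for $i>j$ and all other variables vanish. Thus $\mathbf o_r=\mathbf 0$ and $\mathbf o_0=\mathbf z_0$.

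LEMMA 4.4.

(i) *The function $\pi_j$ governs at $\mathbf o_j$ for $j\ge1$, and $\ell_0$ governs at $\mathbf z_0$.*

(ii) *If $\mathbf x\in\mathcal X_k$, $A_k(\mathbf x)\ge3\gamma$, and $B_k(\mathbf x)=0$, then $\ell_{2k+1}$ governs at $\mathbf x$.*

(iii) *If $\mathbf x\in\mathcal X_k$, $A_k(\mathbf x)\ge3\gamma$, and $B_k(\mathbf x)\ge3\gamma$, then $\ell_{2k+2}$ governs at $\mathbf x$. In particular, it governs at $\mathbf z_{k+1}$.*

*Proof.* Let $m=2k+1$ in case (ii) and $m=2k+2$ in case (iii). Since $A_{k+1}=0$ on $\mathcal X_k$, both cases give $\ell_m(\mathbf x)\ge-m\gamma$. We claim that

$$\ell_{m'}(\mathbf x)\le-m\gamma-\gamma/2\quad\text{for all }m'\ne m.$$

There are three possibilities.

*Case* 1. If $m'>m$, then (4.6) gives $\ell_{m'}(\mathbf x)\le-m'\gamma+\gamma/2$.

*Case* 2. If $2k\le m'<m$, then (4.6) and the hypotheses give $\ell_{m'}(\mathbf x)\le-(2k+3)\gamma+\gamma/2$.

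*Case* 3. If $m'\in\{2j,2j+1\}$ with $t=k-j\ge1$, then Lemma 4.3 and $\gamma\le1/6$ give

$$\ell_{m'}(\mathbf x)\le-2j\gamma-t+\frac\gamma2(t+1)\le-2k\gamma-(1-3\gamma)t\le-(2k+3)\gamma.$$

This proves the claim. The argument of Case 1 also applies at $\mathbf z_0$ with $m=0$. Since $\|\nabla\ell_m-\nabla\ell_{m'}\|^2\le36$, a margin of $\gamma/2$ suffices for (4.3).

It remains to treat comparisons involving a function $\pi_j$. If two such functions are compared, let $j$ be the larger index. Since $\|\nabla\pi_j\|^2=2\beta_j/\alpha_-$, the squared distance between the two gradients is at most $36\beta_j/\alpha_-$. A margin of $\beta_j/2$ therefore suffices.

We have $\pi_j=\beta_j$ when $u_j=0$, and $\pi_j=-\beta_j$ when $u_j=\bar u_j$. At the points considered above, $\pi_j=-\beta_j$ and $\ell_m\ge-2N\gamma\ge-\beta_j/2$. At $\mathbf o_i$ with $i\ge1$, we have $\pi_i=\beta_i$. At the same point, every $\ell_m$ is nonpositive, $\pi_j\le\beta_i/2$ for $j<i$, and $\pi_j=-\beta_j$ for $j>i$. The required margin holds in each case. ∎

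We now attach an unconstrained problem to the final vertex. Let $h:\mathbb R^d\to\mathbb R$ satisfy

$$h\ge-1,\qquad h(\mathbf 0)\le0,\qquad\|\nabla h\|\le2,\qquad\nabla h\text{ is }3\text{-Lipschitz}.\tag{4.8}$$

Define the convex, nondecreasing, continuously differentiable function

$$\psi(t)=\begin{cases}0&\text{if }t\le-1,\\(t+1)^2/4&\text{if }|t|\le1,\\t&\text{if }t\ge1.\end{cases}$$

With $\theta=\gamma/(16K^2)$, $\xi=x_{2,J-1}/w_{J-1}$, and $\mathbf y\in\mathbb R^d$ unconstrained, set

$$f(\mathbf x,\mathbf y)=F(\mathbf x)+\theta\psi(4\xi-2+h(\mathbf y)).\tag{4.9}$$

The second term and its gradient vanish when $\mathbf y=\mathbf 0$ and $\xi\le1/4$. By B3, we have $\xi\le1/4$ on $\mathcal X_k$ for $k<N-1$, while $\xi=0$ at $\mathbf z_{N-1}$ and $\xi=1$ at $\mathbf z_N$. In particular,

$$f(\mathbf z_N,\mathbf y)=F(\mathbf z_N)+\theta(2+h(\mathbf y)).\tag{4.10}$$

The gradient of $f$ is $C$-Lipschitz and has norm at most $C\sqrt N$. Also, $f(\mathbf 0,\mathbf 0)=2^rN$, and $f\ge\ell_0\ge-8\omega N$ on the feasible set. Consequently, the scaled problem (4.1) belongs to $\mathcal P(\lambda_0)$ whenever $N\le\epsilon^{-2}$, where $\lambda_0$ depends only on the parameters of the algorithm. If $h$ is convex, then so is $f$.

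THEOREM 4.5. *There is a constant $c_2\in(0,1]$ such that the following holds when $N\le c_2\epsilon^{-2}$ and $h$ satisfies* (4.8). *No implementation of the ASA, applied to the scaling* (4.1) *of* (4.9), *stops before it has generated an iterate $(\mathbf z_N,\mathbf y)$ with*

$$h(\mathbf y)\le0\quad\text{and}\quad\|\nabla h(\mathbf y)\|<3\rho^N/\theta.\tag{4.11}$$

*Proof.* We follow the iterates. At each iterate before $\mathbf z_N$, we will have $\mathbf y=\mathbf 0$ and $\xi\le1/4$. The gradient in $\mathbf y$ is then zero, so $\mathbf y$ does not move, and we omit it from the notation.

All the iterates up to and including $\mathbf z_N$ will be regular. At $\mathbf o_j$ with $j\ge1$, we have $\|\mathbf d^1\|=\bar u_j\in[1,C\sqrt N]$ and $\|\mathbf g\|=\bar u_j/\alpha_-$. At each of the others, some $\ell_m$ governs, and variable 0 of some register is at a bound, with derivative $-1$ in the feasible direction. There we have $1\le\|\mathbf d^1\|\le3$ and $\|\mathbf g\|_\infty\le2$. Thus (4.2) holds when $c_2$ is small enough.

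*The first $r$ iterations.* At $\mathbf o_j$ with $j\ge1$, only the derivative in $u_j$ is nonzero, and it equals $-\bar u_j/\alpha_-$. For every initial stepsize, the NGPA direction is $\mathbf d=\mathbf o_{j-1}-\mathbf o_j$, and $\mathbf g^{\mathsf T}\mathbf d=-2\beta_j$. The full step lowers $f$ by at least $\beta_j/2$, so it is accepted because $\delta\le1/4$. At the new point $\mathbf g_I=\mathbf 0$, and $\mu$ is reduced. The ASA therefore reaches $\mathbf z_0$ in step 1 with $\mu\le\rho^r$.

Assume now that the ASA is in step 1 at $\mathbf z_k$, where $k<N$, and that $\mu\le\rho^{r+k}$. Write $W=W_{\nu(k)}$.

*The first NGPA iteration of cycle $k$.* The gradient at $\mathbf z_k$ is $-\nabla A_k+\nabla S_{k-1}$. The vector $-\nabla S_{k-1}$ points out of the box and is removed by the projection. The trial points are thus $\mathbf z_k+t\nabla A_k$, where $t$ starts in $[\alpha_-,\alpha_+]$ and is repeatedly multiplied by $\eta$. They lie in $\mathcal X_k$ and satisfy $A_k\ge t$ and $B_k=0$.

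If $t\ge3\gamma$, then Lemma 4.4(ii) shows that the trial value is $f(\mathbf z_k)-\gamma$. Since $\delta\le\eta/30$,

$$5\delta t\le\gamma/2\quad\text{for }t\le3\gamma/\eta.\tag{4.12}$$

Every trial with $t\in[3\gamma,3\gamma/\eta]$ is therefore accepted. The first trial has $t\ge3\gamma$, and backtracking cannot jump over this interval. Hence the accepted point $\mathbf z_k'$ has $t\ge3\gamma$.

At $\mathbf z_k'$, the free components of $\mathbf x$ are those of register $\bar k$. The gradient $-\nabla B_k$ vanishes on them. Thus $\mathbf g_I=\mathbf 0$, step 1a reduces $\mu$, and the NGPA continues.

*The second NGPA iteration.* The trial points are $\mathbf z_k'+t\nabla B_k$. They lie in $\mathcal X_k$ and satisfy $A_k\ge3\gamma$, $B_k\ge t$, and $\xi\le1/4$. If $t\ge3\gamma$, then Lemma 4.4(iii) and (4.6) show that the trial value is at most $f(\mathbf z_k')-\gamma/2$. By (4.12), the accepted point $\mathbf z_k''$ again has $t\ge3\gamma$.

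At $\mathbf z_k''$, the free components of $\mathbf x$ are exactly those that occur in $S_k$. Hence $\mathbf g_I=\nabla S_k$. Since $W\le8K\omega(k+1)^{3/2}$, (4.4) and (4.5) give

$$\|\mathbf g_I\|\ge\frac\gamma{4W}\ge3\rho^{r+k}\ge\mu\|\mathbf d^1\|.$$

The ASA passes to step 2.

*The UA iteration.* By U4, the next iterate lies on the path $P(\mathbf z_k''-\alpha\nabla S_k)$. Along this path, each variable of $S_k$ moves at constant speed to its value at $\mathbf z_{k+1}$ and then stays there. The path remains in $\mathcal X_k$. By B1, variable 0 of each moving register travels away from its value at $\mathbf z_k$, so $A_k$ and $B_k$ remain at least $3\gamma$. Thus $\ell_{2k+2}$ governs along the whole path.

A register variable has speed $2s_kv_{ki}$ and travels a distance of at most $v_{ki}$. It therefore arrives by $\alpha=1/(2s_k)$. The pacing variable has speed $s_kW$ and travels at least $W-\alpha_+>W/2$. It arrives last, at some $\alpha^*>1/(2s_k)$.

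Each register variable makes a nonpositive contribution to $\phi'$. This remains true in the last cycle, where the second term of (4.9) need not vanish. Indeed, its derivative in $x_{2,J-1}$ is at most

$$4\theta/w_{J-1}=2s_{N-1}w_{J-1},$$

while the derivative of $S_{N-1}$ in that variable is $-2s_{N-1}w_{J-1}$. By (4.4) and (4.5), it follows that

$$\phi'(\alpha)\le-s_k^2W^2<-\sigma\|\nabla S_k\|^2=\sigma\phi'(0)\quad\text{for }0\le\alpha<\alpha^*.$$

Every stepsize satisfying (2.2) is therefore at least $\alpha^*$, and every such stepsize produces $\mathbf z_{k+1}$.

If $k+1<N$, then $\mathbf g_I=\mathbf 0$ at $\mathbf z_{k+1}$. Step 2a returns to the NGPA with $\mu\le\rho^{r+k+1}$, which completes the induction.

*The last face.* The ASA reaches $(\mathbf z_N,\mathbf 0)$ in step 2 with $\mu\le\rho^N$. At every point $(\mathbf z_N,\mathbf y)$, we have $1\le\|\mathbf d^1\|\le3$ and, by (4.10), $\|\mathbf g_I\|=\theta\|\nabla h(\mathbf y)\|$. If (2.4) fails on arrival, then step 2b restarts the UA, because $\mathcal U$ is empty. The active set cannot change afterwards, and the UA continues until (2.4) holds. By U1 and (4.10), its iterates satisfy $h(\mathbf y)\le h(\mathbf 0)\le0$. The first iterate on this face that satisfies (2.4) therefore satisfies (4.11). ∎

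We can now complete the proof of Theorem 2.1. Each evaluation of (4.9) requires one evaluation of $h$. Hence an implementation of the ASA defines a deterministic method for finding a small gradient of $h$.

*Proof of the lower bound in Theorem 2.1(b).* Let $N$ be the largest power of 2 not exceeding $c_3M$, where $c_3\le c_2$ is chosen below. Since $M\ge1/\epsilon$, the number $N$ tends to infinity as $\epsilon\to0$, uniformly in $D$. Let $T$ be the largest integer with

$$\frac1{56T^2}\ge\frac{3\rho^N}\theta.$$

Then $T\ge\exp(cM)$ for small $\epsilon$.

Lemma A.1 gives a convex function $h$ on $\mathbb R^T$ that satisfies (4.8) and for which none of the first $T$ evaluation points satisfies (4.11). By Theorem 4.5, the implementation uses more than $T$ evaluations.

It remains to bound the diameter of the level set. On this set, the second term of (4.9) is at most $CN$. Since $\psi(t)\ge t$ and Lemma A.1 gives $h(\mathbf y)\ge\|\mathbf y\|/2-3$, we obtain $\|\mathbf y\|\le CN$. After the scaling (4.1), the level set has diameter at most $C\epsilon N\le Cc_3D$. For small enough $c_3$, the problem belongs to $\mathcal C(\lambda_0,D)$. ∎

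### 4.3. Problems with few variables.

If convexity is not required, two unconstrained variables suffice. We use the following result of Hollender and Zampetakis.

PROPOSITION 4.6 (see [12, Thm. 3.2]). *Consider the functions $H:\mathbb R^2\to[-1,1]$ for which both $H$ and $\nabla H$ are $1$-Lipschitz. For small $\zeta$, every deterministic method that finds a point with $\|\nabla H\|\le\zeta$ needs at least $c/\zeta$ value and gradient evaluations in the worst case.*

*Proof of Theorem 2.1(c).* Let $N$ be the largest power of 2 not exceeding $c_2\epsilon^{-2}$. For each $H$ in Proposition 4.6, the function $h=(H-1)/2$ satisfies (4.8). The resulting problem belongs to $\mathcal P(\lambda_0)$ and has $4J+r+4\le C\log(1/\epsilon)$ variables.

Suppose that an implementation stops within $T$ evaluations on all these problems. By Theorem 4.5, it finds a point with $\|\nabla H\|\le6\rho^N/\theta$ within $T$ evaluations of $(H,\nabla H)$. Hence $T\ge c\rho^{-N}\ge\exp(c\epsilon^{-2})$ for small $\epsilon$. ∎

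## 5. Conclusions.

The global convergence theorem for the ASA cannot be strengthened to a complexity bound that is polynomial in $1/\epsilon$ and independent of the dimension. When $\delta\le\eta/30$, this remains true for convex problems, and for nonconvex problems even a bound polynomial in $1/\epsilon$ and $2^n$ is impossible. These conclusions hold for every deterministic gradient-based implementation, so a better unconstrained algorithm does not help. The exponential growth comes from the geometric reduction of $\mu$. A logarithmic schedule lowers the complexity on $\mathcal P(\lambda)$ to $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$, and every schedule that tends to zero loses an unbounded factor relative to gradient projection.

These are worst-case results in exact arithmetic, and they do not conflict with the good numerical performance reported in [10]. The constant $\lambda_0$ in our examples grows as $\alpha_{\min}$ decreases. The convex examples, unlike those of Theorem 2.1(c), have exponentially many unconstrained variables.

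## Appendix. A hard convex function.

The following lemma is the resisting oracle of Nemirovski and Yudin [16], with local smoothing as in Guzmán and Nemirovski [9]. We give the proof because section 4 needs the particular normalization (4.8) and a growth bound.

LEMMA A.1. *Let $T\ge1$. Suppose that a deterministic method evaluates $(h,\nabla h)$ at points $\mathbf y_1,\mathbf y_2,\ldots\in\mathbb R^T$, each determined by the earlier answers. There is a convex function $h$ satisfying* (4.8) *and $h(\mathbf y)\ge\|\mathbf y\|/2-3$ such that*

$$\|\nabla h(\mathbf y_j)\|\ge\frac1{56T^2}\quad\text{whenever }j\le T\text{ and }h(\mathbf y_j)\le0.$$

*Proof.* If the method makes fewer than $T$ evaluations, append arbitrary ones. Put $\kappa=1/(4T^{3/2})$. Given $\mathbf y_j$, choose a coordinate not chosen before on which $\mathbf y_j$ has the largest magnitude. Let $\mathbf e_j$ be the corresponding unit vector, signed so that $\mathbf e_j^{\mathsf T}\mathbf y_j\ge0$. Define

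$$H_j(\mathbf y)=\max_{i\le j}(\mathbf e_i^{\mathsf T}\mathbf y-i\kappa),\qquad E_j(\mathbf y)=\min_{\mathbf v}\Big\{H_j(\mathbf v)+\frac{\|\mathbf v-\mathbf y\|^2}\kappa\Big\},$$

$$h_j(\mathbf y)=\kappa E_j(\mathbf y)+\psi(\|\mathbf y\|-2).$$

Answer evaluation $j$ using $h_j$, and put $h=h_T$.

Since $H_j$ is convex and 1-Lipschitz, the minimizer in the definition of $E_j$ lies within $\kappa/2$ of $\mathbf y$. Moreover, $H_j-\kappa/4\le E_j\le H_j$. For $i>j$, the $i$th affine function is at least $\kappa$ below the $j$th at $\mathbf y_j$, and their difference is $\sqrt2$-Lipschitz. Hence $H_T=H_j$ within distance $\kappa/\sqrt2$ of $\mathbf y_j$. It follows that $h=h_j$ near $\mathbf y_j$, so all the answers are consistent with $h$.

The two terms of $h$ are convex. Their gradients have norms at most $\kappa$ and 1, and Lipschitz constants at most 2 and 1. Also, $h(\mathbf 0)\le0$, and $\kappa\le1/4$ gives

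$$h(\mathbf y)\ge-\frac{\|\mathbf y\|}4-\frac5{64}+\max\{0,\|\mathbf y\|-2\}\ge\max\Big\{-1,\frac{\|\mathbf y\|}2-3\Big\}.$$

This proves (4.8) and the growth bound.

For $j\le T$, we have

$$h(\mathbf y_j)\ge-\kappa(T\kappa+\kappa/4)\ge-\frac\kappa{2\sqrt T}.$$

At the unit vector $\bar{\mathbf y}=-T^{-1/2}\sum_i\mathbf e_i$, we have $h(\bar{\mathbf y})\le-\kappa/\sqrt T$. If $h(\mathbf y_j)\le0$, then $\|\mathbf y_j\|\le6$, and convexity gives

$$7\|\nabla h(\mathbf y_j)\|\ge h(\mathbf y_j)-h(\bar{\mathbf y})\ge\frac\kappa{2\sqrt T}=\frac1{8T^2}.\qquad∎$$
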